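# The optimal number of matrix–vector products for split common fixed points of Lipschitz demicontractive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many products with $A$ and $A^*$ are needed in the dimension-free worst case to solve the split common fixed point problem to residual $\varepsilon$. Let $R\ge\varepsilon$ bound the distance from the starting point to a solution, and let $\kappa=\max\{1,\|A\|\}R/\varepsilon$ be large. For $L$-Lipschitz directed operators with $L\ge1$, the answer is
$$\kappa+\min\{1,\sqrt{L-1}\}\,\kappa^2 .$$
For demicontractive operators we also find the sharp dependence on the coefficient. The upper bound is attained without knowledge of $\|A\|$ or $R$. The lower bound holds for randomized algorithms with any dimension-independent budget of evaluations of the nonlinear operators.

*2020 Mathematics Subject Classification.* 47J25, 47H09, 65J15, 65Y20.

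*Key words and phrases.* Split common fixed point, demicontractive operator, oracle complexity, acceleration.

## 1. Introduction

Consider operators $S\colon\mathcal H_1\to\mathcal H_1$ and $T\colon\mathcal H_2\to\mathcal H_2$ on real Hilbert spaces, and a bounded linear operator $A\colon\mathcal H_1\to\mathcal H_2$. The split common fixed point problem of Censor and Segal [6] asks for a point $z$ with
$$z\in\operatorname{Fix}(S)\quad\text{and}\quad Az\in\operatorname{Fix}(T).\tag{1.1}$$
For metric projections this is the split feasibility problem of image reconstruction [3]. Moudafi [13] treated demicontractive operators, and Cui and Wang [8] did so with adaptive stepsizes that avoid $\|A\|$. Wang [17] showed that, for firmly nonexpansive operators, even predetermined stepsizes need not depend on $\|A\|$.

**Algorithm 1.1** ([17]). Given $x_0$ and positive numbers $\rho_n$, iterate
$$x_{n+1}=x_n-\rho_n\,[\,x_n-Sx_n+A^*(I-T)Ax_n\,].$$

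Wang doubted that firm nonexpansiveness could be weakened to directedness. Yao, Yao, Liou and Postolache responded with the following result.

**Theorem 1.1** ([19]). *Suppose that (1.1) is solvable, that $S$ and $T$ are demicontractive and Lipschitz with constant $L>1$, and that $I-S$ and $I-T$ are demiclosed at zero. If $\sum\rho_n=\infty$ and $\sum\rho_n^2<\infty$, then Algorithm 1.1 converges weakly to a solution.*

A convergence theorem does not tell us whether the larger class is harder to solve. To measure this, call $x$ an *$\varepsilon$-solution* if
$$\|x-Sx\|\le\varepsilon\quad\text{and}\quad\|Ax-TAx\|\le\varepsilon .$$
We count products with $A$ or $A^*$, which are often the main cost, separately from evaluations of $S$ or $T$. Let $\kappa$ be as in the abstract. For directed operators the usual Fejér argument, with a suitable stepsize, gives $O(\kappa^2)$ products. For projections, accelerated gradient methods [1] give $O(\kappa)$, and this order is already needed for linear equations [14]. The question is where between these classes acceleration is lost.

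We answer it for all Lipschitz constants $L\ge1$ and all demicontractivity coefficients $\beta$. Put
$$\omega=\min\{1,\sqrt{L-1}\},\qquad \Lambda=\min\Big\{L,\frac1{1-\beta}\Big\}.\tag{1.2}$$
For $\Lambda<\infty$, $\varepsilon\le R$ and $\kappa\ge54$, Theorems 3.1 and 3.2 show that the optimal dimension-free number of products is, up to absolute constants,
$$\kappa+\omega\Lambda^2\kappa^2 .\tag{1.3}$$
Thus order $\kappa$ suffices for all nonexpansive operators, while directed operators with any fixed $L>1$ require order $\kappa^2$. In this quantitative sense, the barrier suspected by Wang exists.

Our algorithm uses neither $\|A\|$ nor $R$, and for directed operators its only parameter is $\varepsilon$. Its number of evaluations is also of optimal order. The square root in (1.2) comes from the splitting: for a single quasi-nonexpansive operator we show that the corresponding factor is $\min\{1,L-1\}$ (Theorem 3.3).

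The closest earlier algorithms are the sliding methods of Lan [10] and Lan and Ouyang [11], which separate two oracle costs in convex and monotone problems. Our inner and outer loops follow their design. Since $I-S$ and $I-T$ need not be monotone, we accelerate only while a computable certificate of progress holds, in the spirit of [4]. Our lower bound uses a chain with a weak nonconvex term, as in [5], and a conditioning argument for random matrices related to [7]. Its additional ingredients are an extra coordinate that turns expansion of size $\mu$ into a residual of size $\sqrt\mu$, and a device that makes the operator directed without revealing the solution.

For a single nonexpansive operator the optimal rate is known [15, 16]. Expansive operators are studied under other assumptions in [2, 9], and related upper bounds for weakly monotone problems appear in [12]. To our knowledge, (1.3) is new.

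## 2. Preliminaries

**Definition 2.1.** Let $\beta\in[0,1]$. An operator $V$ on a Hilbert space, with $\operatorname{Fix}(V)\neq\emptyset$, is *$\beta$-demicontractive* if
$$\langle x-Vx,x-z\rangle\ge\tfrac{1-\beta}2\|x-Vx\|^2\qquad\text{for all }x\text{ and all }z\in\operatorname{Fix}(V).$$
It is *directed* if this holds with $1$ in place of $\frac{1-\beta}2$.

The case $\beta=0$ is quasi-nonexpansiveness: $\|Vx-z\|\le\|x-z\|$. We allow the endpoint $\beta=1$, which gives the quasi-pseudocontractive operators of [18]. We also allow the Lipschitz constant $L=\infty$, meaning that no continuity is assumed.

**Definition 2.2.** An *algorithm* accesses (1.1) only through *products*, each returning $Ax$ or $A^*y$, and *evaluations*, each returning $Sx$ or $Ty$. Its queries and output are arbitrary measurable functions of the earlier answers and of a random seed.

The first lemma normalizes the operators. Its second case uses an extragradient step.

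**Lemma 2.1.** *Let $V$ be $\beta$-demicontractive and $L$-Lipschitz, with $L\geq1$ and $\Lambda<\infty$. Put $D=I-V$ and $s=1/(4\Lambda)$, and define*
$$F_V=sD\ \text{ if }\Lambda=\tfrac1{1-\beta},\qquad F_V=\tfrac1{50\Lambda}\big(D+D\circ(I-sD)\big)\ \text{ otherwise}.$$
*Then $F=F_V$ and $U=I-F$ satisfy, for all $x,y$:*

(i) $\langle Fx,x-z\rangle\ge\|Fx\|^2$ *for* $z\in\operatorname{Fix}(V)$;

(ii) $\|x-Vx\|\le34\Lambda\|Fx\|$;

(iii) *if $L\le2$, then* $\langle Fx-Fy,Ux-Uy\rangle\ge-(L-1)\|Ux-Uy\|^2$.

*Proof.* In the first case (i) and (ii) are immediate. In the second case $\Lambda=L$, and $D$ is $2L$-Lipschitz. With $x'=x-sDx$ we get $\|Dx'-Dx\|\le\frac12\|Dx\|$. Hence
$$\tfrac32\|Dx\|\le\|Dx+Dx'\|\le\tfrac52\|Dx\|,$$
which gives (ii). Since $\langle Dx,x-z\rangle\ge0$ and $\langle Dx',x'-z\rangle\ge0$,
$$\langle Dx+Dx',x-z\rangle\ge s\langle Dx',Dx\rangle\ge\tfrac s2\|Dx\|^2\ge\tfrac1{50\Lambda}\|Dx+Dx'\|^2 .$$
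This gives (i).

Let $L\le2$, $\xi=x-y$ and $p=Dx-Dy$. From $\|\xi-p\|\le L\|\xi\|$ we obtain
$$2\langle p,\xi\rangle\ge\|p\|^2-3(L-1)\|\xi\|^2 .$$
In the second case, apply this also to $q=Dx'-Dy'$ and $x'-y'=\xi-sp$, whose norm is at most $\frac32\|\xi\|$. Adding gives
$$2\langle p+q,\xi\rangle\ge\|p\|^2+\|q\|^2+2s\langle p,q\rangle-10(L-1)\|\xi\|^2\ge\tfrac38\|p+q\|^2-10(L-1)\|\xi\|^2 .$$
Therefore, in both cases,
$$\langle Fx-Fy,\xi\rangle\ge2\|Fx-Fy\|^2-\tfrac{L-1}2\|\xi\|^2 .$$
Subtract $\|Fx-Fy\|^2$ and use $\|\xi\|^2\le2\|Fx-Fy\|^2+2\|Ux-Uy\|^2$ to get (iii). □

The next two lemmas serve the lower bounds. Define
$$\phi(r)=\max\{0,\min\{r,\tfrac12-r\}\},\qquad \Psi(v)=\phi(\|v\|)\frac v{\|v\|},\qquad\Psi(0)=0 .$$

**Lemma 2.2.** *The map $\Psi$ is nonexpansive. If $r_{-1}=0$, $r_0,\dots,r_N\ge0$, $r_N\ge\frac12$ and $\tau_i=r_i-r_{i-1}$, then*
$$\sum_{i=0}^N\tau_i^2\ge\frac1{4(N+1)},\qquad\sum_{i=0}^N\Big(\phi(r_{i-1})\tau_i+\frac{\tau_i^2}2\Big)\ge\frac1{16}.$$

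*Proof.* For unit vectors $u,v$ we have $\|ru-r'v\|^2=(r-r')^2+rr'\|u-v\|^2$. The first claim follows because $\phi$ is $1$-Lipschitz and $0\le\phi(r)\le r$ for $r\ge0$. The first inequality is Cauchy–Schwarz. In the second, the $i$th term is at least $\int_{r_{i-1}}^{r_i}\phi$, and $\int_0^{r_N}\phi=\frac1{16}$. □

Fix a unit vector $e_0\in\mathbb R^d$. Let $Q_1,\dots,Q_N$ be independent Haar-distributed orthogonal matrices, and put $e_i=Q_ie_{i-1}$. Consider a procedure that has a seed independent of the $Q_i$ and works in *rounds*. In round $m$ it chooses vectors $p_i,q_i$ for $1\le i\le N$. It then receives all the vectors $Q_ip_i$ and $Q_i^*q_i$, together with $e_m$. Let $\mathcal G_m$ be the $\sigma$-field generated by the seed and the first $m$ rounds.

**Lemma 2.3.** *There are numbers $\vartheta(N,d)$, independent of the procedure and tending to $0$ as $d\to\infty$, such that*
$$\mathbb P\big(\|\xi-e_i\|<\tfrac12\big)\le\vartheta(N,d)$$
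*whenever $1\le i\le N$ and $\xi$ is a $\mathcal G_{i-1}$-measurable vector.*

*Proof.* Revealing $e_m$ is one more query to $Q_m$, at the known vector $e_{m-1}$. By invariance of Haar measure and induction on the queries, the $Q_i$ remain independent given the history, and each is uniform among the orthogonal matrices consistent with its answers.

Let $d>2N$, and let $\mathcal K_i$ be generated by $\mathcal G_{i-1}$ and $Q_{i+1},\dots,Q_N$. Put $b_0=0$ and $b_i=2Nb_{i-1}+1/(d-2N)$. We claim that $\mathbb E\langle\zeta,e_i\rangle^2\le b_i$ for every $\mathcal K_i$-measurable $\zeta$ with $\|\zeta\|\le1$.

Let $P$ be the orthogonal projection onto the span of the vectors $p_i$ and $Q_i^*q_i$ from rounds $1,\dots,i-1$. Given $\mathcal K_i$, the vector $Q_iPe_{i-1}$ is determined. The vector $Q_i(I-P)e_{i-1}$ is uniform on a centered sphere of radius at most $1$, in a subspace of dimension at least $d-2N$. Hence
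$$\mathbb E\langle\zeta,e_i\rangle^2\le\mathbb E\|Pe_{i-1}\|^2+\frac1{d-2N}.$$
For $i=1$ we have $P=0$. For $i\ge2$, the queries of rounds $1,\dots,i-1$ are $\mathcal G_{i-2}$-measurable, so $P$ is $\mathcal K_{i-1}$-measurable. Applying the induction hypothesis to a Gram–Schmidt basis of its range gives $\mathbb E\|Pe_{i-1}\|^2\le2Nb_{i-1}$. This proves the claim.

Finally, $\|\xi-e_i\|<\frac12$ implies $\langle\xi/\|\xi\|,e_i\rangle^2>\frac34$. By Markov's inequality we may take $\vartheta=\frac43b_N$. □

## 3. Main results

We work under the following hypotheses.

(HP1) $S$ and $T$ are $\beta$-demicontractive, with $0\le\beta\le1$.

(HP2) $S$ and $T$ are $L$-Lipschitz, with $1\le L\le\infty$ and $\Lambda<\infty$.

(HP3) $\|A\|\le\alpha$, where $\alpha\ge1$.

(HP4) Problem (1.1) has a solution $z$ with $\|z\|\le R$.

Throughout, $0<\varepsilon\le R$ and $\kappa=\alpha R/\varepsilon$. We start at the origin; any other starting point reduces to this one by translation.

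The algorithm keeps a guess $\ell$ for $\|A\|$. With $K=A/\ell$, define on $\mathcal H_1\times\mathcal H_2$
$$F(x,y)=\big(F_Sx,\ \ell^{-1}F_T(\ell y)\big),\qquad U=I-F,\qquad B(x,y)=Kx-y,\qquad h(w)=\tfrac1{128}\|Bw\|^2 .$$
Set $z^*=(z,Kz)$, so that $Bz^*=0$. The operator $F$ inherits Lemma 2.1(i) at $z^*$, as well as Lemma 2.1(iii). Put
$$\varrho(x)=\|F(x,Kx)\|,\qquad\delta=\frac{\varepsilon}{34\Lambda\ell}.$$
By Lemma 2.1(ii), every $x$ with $\varrho(x)\le\delta$ is an $\varepsilon$-solution.

Let $W_k=4k^2$, $a_k=W_k-W_{k-1}$ and $t_k=2a_k-1$. Then $a_k^2\le16W_k$ and $\sum_{t=1}^{t_k}t/t_k=a_k$. Thus
$$\operatorname{Av}_k\xi_{i,t}:=\frac1{W_k}\sum_{i=1}^k\sum_{t=1}^{t_i}\frac t{t_i}\,\xi_{i,t}$$
is a weighted average.

**Algorithm 3.1.** Start with $\ell=1$. *Check* every product $K\xi$ or $K^*\xi$ that is computed: if its norm exceeds $\|\xi\|$, double $\ell$ and return at once to Step 0.

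*Step 0.* Set $c=(0,0)$.

*Step 1.* Write $c=(x,y)$ and $(p,q)=F(x,Kx)$. If $\varrho(x)\le\delta$, output $x$. Otherwise replace $c$ by $\big(x-\frac12(p+K^*q),\,y\big)$, and set $v_0=\bar w_0=c$ and $k=1$.

*Step 2.* Put
$$m_k=\frac{W_{k-1}\bar w_{k-1}+a_kv_{k-1}}{W_k},\qquad g_k=\nabla h(m_k)=\tfrac1{64}B^*Bm_k,\qquad w_{k,0}=v_{k-1}.$$
For $t=1,\dots,t_k$, compute
$$p_{k,t}=\tfrac1t\,v_{k-1}+\big(1-\tfrac1t\big)w_{k,t-1}-g_k,\qquad w_{k,t}=Up_{k,t}.\tag{3.1}$$
Then set
$$v_k=w_{k,t_k},\qquad\bar w_k=(\bar x_k,\bar y_k)=\operatorname{Av}_kw_{i,t},\qquad E_k=\operatorname{Av}_k\|w_{i,t}-v_0\|^2,$$
$$c_k=\tfrac14(v_0+\bar w_k+2v_k),\qquad\Delta_k=W_kh(\bar w_k)+\tfrac18E_k .$$

*Step 3.* Solely in order to check them, compute $B(\bar w_k-m_k)$, $BF\bar w_k$, and the product of $K^*$ with the second component of $c_k$.

*Step 4.* If $\varrho(\bar x_k)\le\delta$, output $\bar x_k$. Otherwise, if $72\Delta_k\ge k^2\delta^2$, *accept* $k$: set $c=c_k$, increase $k$ by one and go to Step 2. In the remaining case, *reject* $k$ and go to Step 1.

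Step 1 is a step of Algorithm 1.1 for the normalized operators. The loop (3.1) uses no products. A product with $B$ or $B^*$ that passes its check increases the norm by a factor of at most $\sqrt2$.

In the next two propositions we assume that the algorithm has reached Step 4 with index $k$, so that all checks at the current $\ell$ have passed. We first show that $\Delta_k$ certifies progress, whatever $L$ is.

**Proposition 3.1.** *Write $f_{i,t}=Fp_{i,t}$. For every $u\in\mathcal H_1\times\mathcal H_2$,*
$$W_k\Big(\operatorname{Av}_k\langle f_{i,t},w_{i,t}-u\rangle+h(\bar w_k)-h(u)\Big)\le\tfrac12\|v_0-u\|^2-\tfrac12\|v_k-u\|^2 .\tag{3.2}$$
*Moreover,*
$$\|c_k-z^*\|^2\le\|v_0-z^*\|^2-\Delta_k .\tag{3.3}$$

*Proof.* Fix $i\le k$, and abbreviate $v=v_{i-1}$, $g=g_i$, $w_t=w_{i,t}$ and $f_t=f_{i,t}$. By (3.1),
$$t(f_t+g)=(v-w_t)+(t-1)(w_{t-1}-w_t).$$
Therefore
$$2t\langle f_t+g,w_t-u\rangle\le\|v-u\|^2-\|w_t-v\|^2+(t-1)\|w_{t-1}-u\|^2-t\|w_t-u\|^2 .$$
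For $1\le j\le t_i$, put $\tilde w_j=\frac2{j(j+1)}\sum_{t\le j}tw_t$. By convexity, $\|\tilde w_j-v\|^2\le\frac2j\sum_{t\le j}\|w_t-v\|^2$. Summing over $t\le j$ and dividing by $2j$, we obtain
$$\sum_{t\le j}\frac tj\langle f_t,w_t-u\rangle+\frac{j+1}2\langle g,\tilde w_j-u\rangle\le\frac12\|v-u\|^2-\frac12\|w_j-u\|^2-\frac14\|\tilde w_j-v\|^2 .\tag{3.4}$$

Let $\tilde w=\tilde w_{t_i}$. Then $W_i\bar w_i=W_{i-1}\bar w_{i-1}+a_i\tilde w$ and $W_i(\bar w_i-m_i)=a_i(\tilde w-v)$. Since $h$ is a quadratic form,
$$h(\bar w_i)=h(m_i)+\langle g,\bar w_i-m_i\rangle+h(\bar w_i-m_i).$$
The first check in Step 3 gives
$$W_ih(\bar w_i-m_i)\le\frac{a_i^2}{64W_i}\|\tilde w-v\|^2\le\tfrac14\|\tilde w-v\|^2 .$$
The tangent plane of $h$ at $m_i$ lies below $h$ at $\bar w_{i-1}$ and at $u$. Hence
$$W_ih(\bar w_i)\le W_{i-1}h(\bar w_{i-1})+a_ih(u)+a_i\langle g,\tilde w-u\rangle+\tfrac14\|\tilde w-v\|^2 .$$
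Add (3.4) with $j=t_i$ and sum over $i\le k$. This proves (3.2).

Lemma 2.1(i) gives $\langle f_{i,t},w_{i,t}-z^*\rangle\ge0$. So (3.2), applied with index $i$ and $u=z^*$, yields
$$\|v_i-z^*\|^2+2W_ih(\bar w_i)\le\|v_0-z^*\|^2\qquad(0\le i\le k).\tag{3.5}$$

Next we bound the inner iterates. We have
$$\langle g,m_i-z^*\rangle=2h(m_i),\qquad\langle g,\bar w_{i-1}-z^*\rangle\le h(m_i)+h(\bar w_{i-1}).$$
The definition of $m_i$ then gives
$$a_i\langle g,v-z^*\rangle\ge W_ih(m_i)-W_{i-1}h(\bar w_{i-1}).$$
The check made in computing $g$ gives $\|g\|^2\le h(m_i)/16$, so $a_i^2\|g\|^2\le W_ih(m_i)$. By Young's inequality,
$$-a_i\langle g,\tilde w_j-z^*\rangle\le W_{i-1}h(\bar w_{i-1})+\tfrac14\|\tilde w_j-v\|^2 .$$
The right side is nonnegative, so this remains true with $a_i$ replaced by $\frac{j+1}2\le a_i$. Inserting it in (3.4) with $u=z^*$ and using (3.5), we get
$$\|w_{i,j}-z^*\|^2\le\|v_{i-1}-z^*\|^2+2W_{i-1}h(\bar w_{i-1})\le\|v_0-z^*\|^2 .$$
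The parallelogram law and convexity now give
$$\big\|\tfrac12(v_0+\bar w_k)-z^*\big\|^2\le\operatorname{Av}_k\big\|\tfrac12(v_0+w_{i,t})-z^*\big\|^2\le\|v_0-z^*\|^2-\tfrac14E_k .$$
The point $c_k$ is the midpoint of $\frac12(v_0+\bar w_k)$ and $v_k$. Together with (3.5), this proves (3.3). □

The Lipschitz constant determines how long the certificate controls the residual.

**Proposition 3.2.** *If $4(L-1)k^2\le1$, then $k^2\varrho(\bar x_k)^2\le72\Delta_k$.*

*Proof.* Put $f=F\bar w_k$, $u=U\bar w_k=\bar w_k-f$ and $Y=\operatorname{Av}_k\|w_{i,t}-\bar w_k\|^2$. Then $E_k=Y+\|v_0-\bar w_k\|^2$. Apply Lemma 2.1(iii) to $p_{i,t}$ and $\bar w_k$, and average:
$$\operatorname{Av}_k\langle f_{i,t},w_{i,t}-u\rangle\ge\|f\|^2-(L-1)(Y+\|f\|^2).$$
The second check in Step 3 gives
$$h(u)\le2h(\bar w_k)+2h(f)\le2h(\bar w_k)+\tfrac1{32}\|f\|^2 .$$
Also $\frac12\|v_0-u\|^2\le\|v_0-\bar w_k\|^2+\|f\|^2$. Substitute these three estimates in (3.2) and use $(L-1)W_k\le1$. This yields
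$$k^2\|f\|^2\le\big(\tfrac{31}{32}W_k-2\big)\|f\|^2\le E_k+W_kh(\bar w_k)\le8\Delta_k .$$
Furthermore, $k^2\|B\bar w_k\|^2=32W_kh(\bar w_k)\le32\Delta_k$.

Since $L-1\le\frac14$ and $F+U=I$, Lemma 2.1(iii) shows that $F$ is nonexpansive. Hence
$$k\,\varrho(\bar x_k)\le k\|f\|+k\|B\bar w_k\|\le(\sqrt8+\sqrt{32})\sqrt{\Delta_k}=\sqrt{72\Delta_k}.\qquad\square$$

**Theorem 3.1.** *Under* (HP1)–(HP4), *Algorithm 3.1 outputs an $\varepsilon$-solution after at most*
$$C(\kappa+\omega\Lambda^2\kappa^2)\ \text{ products}\qquad\text{and}\qquad C\Lambda^2\kappa^2\ \text{ evaluations},$$
*where $C$ is an absolute constant. It uses neither $\alpha$ nor $R$. When $\beta=0$, it does not use $L$ either.*

*Proof.* Fix a value of $\ell$. In a completed Step 1,
$$\langle p+K^*q,x-z\rangle\ge\varrho(x)^2,\qquad\|p+K^*q\|^2\le2\varrho(x)^2,$$
by Lemma 2.1(i) and the check. So this step decreases $\|c-z^*\|^2$ by at least $\varrho(x)^2/2>\delta^2/2$.

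At any moment, suppose that Step 1 has been completed $J$ times at this $\ell$. Let $k_j\ge0$ be the number of indices accepted in the cycle that begins with its $j$th completion. By (3.3), the current point $c=(x,y)$ satisfies
$$\sum_{j=1}^J\Big(\frac12+\frac{k_j^2}{72}\Big)\delta^2\le\|z^*\|^2-\|c-z^*\|^2=2\langle x+K^*y,z\rangle-\|c\|^2 .$$
Either $y=0$ or $y$ has passed the third check in Step 3, so $\|K^*y\|\le\|y\|$. The right side is therefore at most $2\sqrt2R\|c\|-\|c\|^2\le2R^2$, even if $\ell<\|A\|$. Thus
$$\sum_{j=1}^J(k_j+1)^2\le288\,(R/\delta)^2 .\tag{3.6}$$
In particular, the work at this $\ell$ is finite. Cycle $j$ uses $O(k_j+1)$ products and $O((k_j+1)^2)$ evaluations. A final incomplete Step 1 costs $O(1)$, and $R/\delta\ge1$. So the number of evaluations is $O((R/\delta)^2)$.

Every cycle $j<J$ ends by rejecting the index $k_j+1$. Proposition 3.2 then forces $4(L-1)(k_j+1)^2>1$, and hence
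$$k_j+1\le2\omega(k_j+1)^2 .$$
For the last cycle, (3.6) gives $k_J+1\le17R/\delta$. The number of products is therefore $O\big(R/\delta+\omega(R/\delta)^2\big)$.

A check can fail only if $\ell<\|A\|$, so $\ell\le2\alpha$ throughout. Since $R/\delta=34\Lambda\ell R/\varepsilon$, summing over $\ell=1,2,4,\dots$ gives $O(\Lambda^2\kappa^2)$ evaluations and $O(\Lambda\kappa+\omega\Lambda^2\kappa^2)$ products. If $L\le2$, then $\Lambda\kappa\le2\kappa$. If $L>2$, then $\omega=1$ and $\Lambda\kappa\le\Lambda^2\kappa^2$.

Finally, for $\beta=0$ we have $\Lambda=1$ and $F_V=\frac14(I-V)$, whatever $L$ is. □

We now show that no algorithm does better, however large its budget of evaluations.

**Theorem 3.2.** *Fix $\beta,L,\alpha,R,\varepsilon$ as above, and integers $n\ge0$ and $M\ge1$. Suppose that for every pair of Euclidean spaces there is a randomized algorithm with the following property. On each instance satisfying* (HP1)–(HP4), *it uses at most $n$ products and $M$ evaluations, and it outputs an $\varepsilon$-solution with probability at least $\frac12$. Then*
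$$n+3\ge\max\Big\{\frac\kappa9,\ \frac{\omega\Lambda^2\kappa^2}{2000}\Big\}\qquad\text{and}\qquad M+2\ge\frac{\Lambda^2\kappa^2}{64}.$$
*It suffices to assume this property for instances with $S=I$ and, when $\Lambda\le2$, with $T$ directed.*

*Proof.* Put $\mu=\omega^2/2\le\frac12$ and $\lambda=\max\{\frac12,\frac\Lambda4\}$.

*The instance.* Let $N=n+1$, and take $Q_i$ and $e_i$ as in Lemma 2.3. On $X=(\mathbb R^d)^{N+1}$ define
$$Dx=(x_0,\ x_1-Q_1x_0,\ \dots,\ x_N-Q_Nx_{N-1}).$$
Then $\|D\|\le2$, and $e=(e_0,\dots,e_N)$ satisfies $De=(e_0,0,\dots,0)$.

Let $\mathcal H_1=\mathbb R^M\times X$. Write its points as $s=(s_1,\dots,s_{M+1})$, with last block $s_{M+1}=x\in X$. Choose $\sigma_1,\dots,\sigma_M$ uniformly in $[0,1/M]$, independently of each other and of the $Q_i$. Put $\sigma_{M+1}=e$. Then $\|\sigma\|^2\le n+3$.

Let $\Pi$ denote projection onto the closed unit ball of the relevant block. For a small $\nu\in(0,1)$, define
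$$\chi_0=1,\qquad\chi_j(s)=\max\{0,\nu-|s_j-\sigma_j|\}\quad(1\le j\le M),$$
$$G(s)=\big(\chi_{j-1}(s)\,\Pi(s_j-\sigma_j)\big)_{j=1}^{M+1},\qquad G'(s)=\big(0,\dots,0,(\Psi(x_i-e_i))_{i=0}^N\big).$$
The numbers $\sigma_j$ act as successive passwords. They will make the fixed point unique without allowing $M$ evaluations to reveal $e$.

With $\mathcal H_2=X\times\mathcal H_1\times\mathbb R^{N+1}$ and $r_i=\|x_i-e_i\|$, set
$$A_0s=(Dx,s,0),\qquad T_0(u,s,y)=\Big(De,\ s-\mu G(s)-\mu G'(s),\ \big(\sqrt\mu\,\phi(r_i)\big)_{i=0}^N\Big).$$

*The hypotheses.* We have $\|A_0\|\le\sqrt5$, and $T_0$ fixes $A_0\sigma$. The map $G$ is $2$-Lipschitz and $G'$ is $1$-Lipschitz. So $T_0$ has Lipschitz constant at most
$$\sqrt{(1+3\mu)^2+\mu}\le1+4\mu .$$

If $\mu=0$, then $T_0$ is a metric projection. Suppose $\mu>0$. At a fixed point we get successively $s_1=\sigma_1$, …, $s_M=\sigma_M$ and $x=e$. Thus $A_0\sigma$ is the only fixed point. The middle component of $T_0$ multiplies each $s_j-\sigma_j$, $j\le M$, by a number in $[0,1]$. It multiplies $x_i-e_i$ by $1-\mu\psi_i-\mu\theta$, where $\psi_i,\theta\in[0,1]$ and $\phi(r_i)=\psi_ir_i$. Since
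$$(1-\mu\psi_i-\mu\theta)^2+\mu\psi_i^2\le1-\mu\psi_i+\mu\psi_i^2\le1,$$
the operator $T_0$ is quasi-nonexpansive.

It follows that $T_1=I-\lambda(I-T_0)$ satisfies Definition 2.1 with $\frac1{2\lambda}$ in place of $\frac{1-\beta}2$. If $\Lambda\le2$, then $\lambda=\frac12$, so $T_1$ is directed, with Lipschitz constant at most $1+2\mu\le L$. If $\Lambda>2$, then $\lambda\le1/(1-\beta)$, and the Lipschitz constant is at most $|1-\lambda|+3\lambda\le4\lambda\le L$.

Now put
$$S=I,\qquad A=\frac\alpha{\sqrt5}A_0,\qquad T(\cdot)=\gamma\,T_1(\cdot/\gamma),\qquad\gamma=\frac{\alpha R}{\sqrt{5(n+3)}}.$$
This instance satisfies (HP1)–(HP4), with solution $R\sigma/\sqrt{n+3}$. Its oracles are equivalent to those of $A_0$ and $T_0$. We write the output of the algorithm as $R\hat s/\sqrt{n+3}$, and let $\hat x$ be the last block of $\hat s$.

*The output misses $e_N$.* Consider a simulated run, stopped if it would exceed either budget. Include $\sigma_1,\dots,\sigma_M$ in the seed of Lemma 2.3. Answer each product correctly, using one round. If the $t$th evaluation of $T_0$ is made after $m$ products, answer it with the following quantities replaced by zero:

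- $\phi(r_i)$ and $\Psi(x_i-e_i)$ for all $i>m$;
- $\chi_j$ for all $j\ge t$.

Since $t\le M$, this answer involves only the query, $e_0,\dots,e_m$ and $\sigma_1,\dots,\sigma_t$. The simulation is therefore a procedure of the kind covered by Lemma 2.3.

Fix $t$ and $i\ge1$. Take the block $x_i$ of the $t$th evaluation query if that query is made after fewer than $i$ products, and take $0$ otherwise. This vector is $\mathcal G_{i-1}$-measurable. So a replacement of the first kind changes a value with probability at most $\vartheta(N,d)$.

The $t$th evaluation query is also independent of $\sigma_t,\dots,\sigma_M$. So each replacement of the second kind changes a value with probability at most $2\nu M$. Finally, the simulated output is $\mathcal G_{N-1}$-measurable.

Consequently, outside an event of probability at most
$$(MN+1)\,\vartheta(N,d)+2\nu M^3,$$
the true and simulated runs coincide and $\|\hat x_N-e_N\|\ge\frac12$. Choose $d$ large and $\nu$ small, so that this probability is below $\frac12$. Then, for some instance and seed, the output is an $\varepsilon$-solution and also satisfies $\|\hat x_N-e_N\|\ge\frac12$.

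*The residual.* For that output let $r_i=\|\hat x_i-e_i\|$, and let $\tau_i$ be as in Lemma 2.2. The $i$th block of $D(\hat x-e)$ has norm at least $|\tau_i|$. The first and third components of the residual give
$$\mathcal E:=\|A_0\hat s-T_0A_0\hat s\|^2\ge\sum_i\tau_i^2+\mu\sum_i\phi(r_i)^2 .$$
By Lemma 2.2, $\mathcal E\ge\frac1{4(n+3)}$. The same lemma and the arithmetic–geometric mean inequality, as in the Modica–Mortola estimate for phase transitions, give
$$\frac{\sqrt\mu}{16}\le\sum_i\Big(\sqrt\mu\,\phi(r_{i-1})\tau_i+\frac{\tau_i^2}2\Big)\le\mathcal E .$$
The actual residual is $\gamma\lambda\sqrt{\mathcal E}\le\varepsilon$. Hence
$$\frac{\kappa^2\lambda^2}{5(n+3)}\max\Big\{\frac1{4(n+3)},\frac{\omega}{16\sqrt2}\Big\}\le1 .$$
Since $\lambda\ge\frac12$ and $\lambda\ge\Lambda/4$, the bound on $n$ follows.

*Evaluations.* For the second bound take $N=M+1$, $\mathcal H_1=X=(\mathbb R^d)^{N+1}$ and $\mathcal H_2=X\times\mathbb R$. Put $A_0x=(x,0)$ and
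$$T_0(x,y)=\big(e_0,\ Q_1x_0,\ \dots,\ Q_Nx_{N-1},\ \min\{\|x_N-e_N\|,\tfrac12\}\big).$$
This operator is nonexpansive and fixes $A_0e$. Take $S=I$ and $A=\alpha A_0$, and form $T$ as before, with $\gamma=\alpha R/\sqrt{M+2}$.

Simulate each evaluation by one round, reporting $\frac12$ as the last coordinate. For large $d$, Lemma 2.3 shows that, with probability above $\frac12$, all these answers are correct and the rescaled output satisfies $\|\hat x_N-e_N\|\ge\frac12$. Its residual is then at least $\gamma\lambda/2$. So $\gamma\lambda/2\le\varepsilon$, which gives the bound on $M$. □

For $\kappa\ge54$ the two theorems match up to absolute constants, which proves (1.3). Note also that, for $L=1$, the operator $T$ in the bound on products is firmly nonexpansive. Taking $\beta=0$ gives the comparison between the two classes in Wang's question.

**Corollary 3.1.** *Assume* (HP3), (HP4), *$\varepsilon\le R$ and $\kappa\ge54$. Among algorithms with dimension-independent budgets, the optimal number of products is*

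(i) $\Theta(\kappa)$ *for firmly nonexpansive operators, and also for nonexpansive operators;*

(ii) $\Theta(\kappa+\sqrt{L-1}\,\kappa^2)$ *for $L$-Lipschitz directed operators with $1\le L\le2$;*

(iii) $\Theta(\kappa^2)$ *for $L$-Lipschitz directed operators with $2\le L\le\infty$.*

*Algorithm 3.1 attains all three bounds with $\varepsilon$ as its only parameter.*

Finally, we show that the dependence on $L$ is different when there is no splitting.

**Theorem 3.3.** *Let $1\le L<\infty$ and $\kappa=R/\varepsilon\ge1$. Consider $L$-Lipschitz quasi-nonexpansive operators $V$ having a fixed point $z$ with $\|z\|\le R$. Given $L$ and $R$, one can find $x$ with $\|x-Vx\|\le\varepsilon$ in $O(\kappa+\omega^2\kappa^2)$ evaluations. Conversely, if $M$ evaluations suffice with probability at least $\frac12$ for every such operator in every finite dimension, then*
$$M+2\ge\max\{\kappa/3,\ \omega^2\kappa^2/16\}.$$

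*Proof.* We restart Halpern's iteration, using an estimate of the type in [16]. Let $k=\lfloor\min\{1/(L-1),22\kappa\}\rfloor$, so that $L^k\le\exp(1)$. From a center $c$, initially $0$, compute
$$w_0=c,\qquad w_t=c+\tfrac t{t+2}(Vw_{t-1}-c)\quad(1\le t\le k+1).$$
Put $r=\max_{t\le k}\|Vw_t-c\|$, $b_0=0$ and $b_t=t(t+1)\|w_t-w_{t-1}\|$. Subtracting consecutive iterates gives $b_{t+1}\le2r+Lb_t$. Hence $b_{k+1}\le2r(k+1)L^k$, and
$$\|w_k-Vw_k\|\le\|w_{k+1}-w_k\|+\frac{2r}{k+3}\le\frac{11r}{k+2}.$$

If the left side is at most $\varepsilon$, stop. Otherwise restart from the midpoint of $c$ and a point $Vw_t$ attaining $r$. Every $Vw_t$ lies within distance $\|c-z\|$ of $z$. So the restart decreases $\|c-z\|^2$ by at least $r^2/4>(k+2)^2\varepsilon^2/484$. The total number of evaluations is at most
$$k+1+\frac{484\kappa^2}{k+2}=O(\kappa+\omega^2\kappa^2).$$

For the converse let $N=M+1$ and $\mu=\omega^2/2$. On $(\mathbb R^d)^{N+1}$ define
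$$(V_0x)_0=e_0,\qquad(V_0x)_i=Q_i\big(x_{i-1}-\mu\Psi(x_{i-1}-e_{i-1})\big)\quad(1\le i\le N).$$
This operator has Lipschitz constant at most $1+\mu\le L$, and $e$ is its only fixed point. With $r_i=\|x_i-e_i\|$ and $r_{-1}=0$, we have
$$\|(V_0x)_i-e_i\|=r_{i-1}-\mu\phi(r_{i-1}),$$
so $V_0$ is quasi-nonexpansive.

Simulate the $t$th evaluation by round $t$, replacing $\Psi(x_i-e_i)$ by zero for $i\ge t$. As before, for large $d$ and with probability above $\frac12$, the simulation is exact and the output has $r_N\ge\frac12$. Lemma 2.2 then gives
$$\|x-V_0x\|^2\ge\sum_i\big(\tau_i+\mu\phi(r_{i-1})\big)^2\ge(1-\mu)\sum_i\tau_i^2+\frac\mu8\ge\frac1{8(M+2)}+\frac{\omega^2}{16}.$$
Scaling the instance by $R/\sqrt{M+2}$ proves the lower bound. □
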